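\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

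\begin{document}

\title{\bf Non-Borel Open-Loop Value Functions for Closed Targets and the Complexity of Strong Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We construct one smooth, degenerate, state dependent control system, with convex drift control and additive noise, that has the following property. As the terminal payoff ranges over upper semicontinuous functions, the open-loop value function realizes, on a whole time strip, every $[0,1]$-valued upper semianalytic function of the first coordinate. It can be non-Borel when the payoff is the indicator of a closed set. Consequently, no Borel notion of solution of the HJB equation identifies the open-loop value for all closed targets, even up to null sets or semicontinuous envelopes. We also show that, for SDEs with additive noise, existence of a strong solution from a given point is a complete analytic property of the drift beyond two classical thresholds: for $L^q(L^p)$ drifts with $n/p+2/q>1$ and nondegenerate noise in dimension $n\ge2$, and for drifts with any given concave non-Osgood modulus and rank one noise in dimension $n\ge3$.

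\section{Introduction}

Let $B$ be a Brownian motion, and let the state of a system follow the stochastic differential equation (SDE, for short)
\begin{equation}\label{SDE}
X_s=x+\int_t^s b(r,X_r,\alpha_r)\,dr+\sigma(B_s-B_t),\qquad s\in[t,T].
\end{equation}
The control $\alpha$ takes values in a set $A$ and is chosen to maximize $\E[g(X_T)]$. It is {\it open-loop} if it is adapted to the noise $B$, and {\it closed-loop} if it is adapted to the state $X$. Denote the two value functions by $v^o(t,x)$ and $v^c(t,x)$. If $b$ is Lipschitz and $g$ is bounded and continuous, both are equal to the viscosity solution of the HJB equation
\begin{equation}\label{HJB}
\partial_tv+\frac12\operatorname{tr}\big[\sigma\sigma^\top\partial^2_{xx}v\big]+\sup_{a\in A}\partial_xv\cdot b(t,x,a)=0,\qquad v(T,\cdot)=g;
\end{equation}
see Fleming--Soner \cite{FS} and Yong--Zhou \cite{YZhou}.

Yong--Zhang \cite{YZ} used the equation of Tsirelson \cite{Ts} to show that the two values can differ for a path dependent Borel payoff. In \cite[Remark 3.3]{YZ} they asked whether this can happen for state dependent data, and how the two value functions are related to discontinuous viscosity solutions. We address the latter problem in the following form:
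\begin{equation}\label{question}
\mbox{\it when $g$ is discontinuous, can a notion of solution of \eqref{HJB} identify the value function?}
\end{equation}

The most favorable setting is the one in which $A$ is compact and convex, $b$ is affine in $a$, and $g$ is upper semicontinuous, for instance the indicator of a closed target. There the answer for $v^c$ is positive: it is the largest upper semicontinuous subsolution. The function $v^o$ also satisfies the dynamic programming principle, see El Karoui--Tan \cite{ET}. One could therefore hope to select it by a finer notion of solution, in the spirit of the first order theories of Barles--Perthame \cite{BP}, Barron--Jensen \cite{BJ} and Chen--Su \cite{CS}.

Our main purpose is to show that this cannot be done by Borel conditions. In the setting just described, standard arguments give three facts: $v^c$ is upper semicontinuous, $v^o$ is upper semianalytic, and $v^o\le v^c$. We construct a single smooth degenerate system in $\R^{12}$ in which every pair $\psi\le\varphi$ of functions from $\R$ to $[0,1]$ allowed by these facts occurs: for a suitable upper semicontinuous $g$,
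\begin{equation}\label{universal}
v^o(t,x)=\psi(x_1),\qquad v^c(t,x)=\varphi(x_1),\qquad (t,x)\in[0,1]\times\R^{12}.
\end{equation}
This is Theorem \ref{thm-main}. For the same system it has the following consequences.

\smallskip
$\bullet$ The maximal open-loop probability of reaching a closed target need not be a Borel function of the initial state.

$\bullet$ No Borel relation between closed targets and functions singles out $v^o$, its equivalence class modulo null sets, or either of its semicontinuous envelopes. Nor is $v^o$ given by a Borel dual minimization problem (Theorem \ref{thm-HJB}).

$\bullet$ For smooth payoffs, where $v^o=v^c$, the values of $x_1$ from which an {\it optimal} open-loop control exists can form an arbitrary analytic set.

\smallskip
The same mechanism applies to the problem behind the example of \cite{YZ}, namely deciding when an SDE has a strong solution. The criteria of Yamada--Watanabe \cite{YW}, Veretennikov--Krylov \cite{VK} and Cherny \cite{Ch} concern equations whose solutions are unique in law. For
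$$dX_t=b(t,X_t)\,dt+\sigma\,dB_t,\qquad X_0=0\in\R^n,$$
Theorem \ref{thm-SDE} gives two dichotomies. If $\sigma=I_n$, $n\ge2$ and $b\in L^q(L^p)$, a strong solution always exists when $n/p+2/q<1$, by Krylov--R\"ockner \cite{KR}. When $n/p+2/q>1$, we prove that the drifts with a strong solution form a complete analytic set. If $\sigma$ has rank one, $n\ge3$, and $b$ is bounded with a given concave modulus of continuity, the same change takes place exactly when Osgood's condition fails. Ill-posed equations beyond these thresholds are well known, see e.g.\ \cite{BFGM}. Our conclusion is that beyond them no Borel condition on $b$ is both necessary and sufficient for strong existence.

Non-Borel value functions for {\it Borel} payoffs go back to Blackwell \cite{Bl}; see also Bertsekas--Shreve \cite{BS} and Nutz--van Handel \cite{NvH}. The usual remedy is to assume semicontinuity and compactness. This remedy works in discrete time and in the weak formulation, and our example shows that it fails for open-loop controls. The proofs combine two old ideas. The first is Tsirelson's, in the group valued forms studied by Yor \cite{Yor} and \'Emery--Schachermayer \cite{ES}; a process that spirals out of the origin with an undetermined phase also appears in the control problem of Cox--Robinson \cite{CR}. The second is Hurewicz's theorem that the compact sets containing an irrational number form a complete analytic set, see \cite[\S27]{Ke}. We link them by letting a parameter determine whether the phase in Tsirelson's equation can be reset infinitely often. The use of complete analytic sets to prove impossibility results follows Foreman--Rudolph--Weiss \cite{FRW}. For the descriptive complexity of ordinary differential equations, see Andretta--Marcone \cite{AM}.

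The setting is fixed in \S\ref{sect-form}. The example is built in \S\ref{sect-example} and applied to \eqref{question} in \S\ref{sect-HJB}. Strong solutions are treated in \S\ref{sect-SDE}, and \S\ref{sect-disc} discusses the scope of the results.

\section{The Problem Formulations}\label{sect-form}

Unless stated otherwise, the control problems below satisfy the following assumptions:

\smallskip
$\bullet$ $A$ is a compact convex subset of a Euclidean space, and $\sigma\in\R^{n\times d}$ is constant;

$\bullet$ $b:[0,T]\times\R^n\times A\to\R^n$ is continuous, affine in $a$, and uniformly Lipschitz in $x$;

$\bullet$ $g:\R^n\to\R$ is bounded and upper semicontinuous.

\smallskip\noindent
We use the admissible controls of \cite{YZ}. The augmented natural filtrations of $B$ and $X$ are denoted by $\FF^B$ and $\FF^X$.

\begin{definition}
A {\it weak solution} of \eqref{SDE} from $(t,x)$ is a filtered probability space carrying a Brownian motion $B$ on $[t,T]$, with $B_t=0$, and progressively measurable processes $(X,\alpha)$ satisfying \eqref{SDE}. The value $v^o(t,x)$ is the supremum of $\E[g(X_T)]$ over the weak solutions in which $\alpha$ is $\FF^B$-progressively measurable. The value $v^c(t,x)$ is defined in the same way with $\FF^X$. For $g=1_D$ we write $v^o_D$ and $v^c_D$.
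\end{definition}

Note that $X$ is $\FF^B$-adapted under an open-loop control. We next recall some descriptive set theory from Kechris \cite{Ke}.

\begin{definition}
A subset $\Gamma$ of a Polish space $\mathcal X$ is {\it analytic} if it is the projection of a closed subset of $\mathcal X\times\N^\N$. It is {\it complete analytic} if, in addition, every analytic $E\subset\R$ is the preimage of $\Gamma$ under a Borel map. A real function $\psi$ is {\it upper semianalytic} if all the sets $\{\psi>c\}$ are analytic.
\end{definition}

Analytic sets include the Borel sets. They are stable under countable unions and intersections, projections, and Borel preimages. There is an analytic $E\subset\R$ whose complement is not analytic. Hence the complement of a complete analytic set is not analytic, and in particular such a set is not Borel.

Let $\cD$ be the space of closed subsets of $\R^n$ with the Fell topology. It is compact and metrizable, and its Borel $\sigma$-algebra is generated by the sets $\{D:D\cap L\ne\emptyset\}$ with $L$ compact. The following facts are standard.

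\begin{proposition}\label{prop-standard}
{\rm(i)} We have $v^o\le v^c$, and $v^c$ is the largest bounded upper semicontinuous viscosity subsolution of \eqref{HJB} with $v(T,\cdot)\le g$. The map $D\mapsto v^c_D(t,x)$ is Borel on $\cD$.

{\rm(ii)} The function $v^o$ is upper semianalytic, and so is $D\mapsto v^o_D(t,x)$.
\end{proposition}

\begin{proof}
(i) Since $b$ is affine in $a$, one may replace $\alpha$ by its optional projection on $\FF^X$ and change the Brownian motion, without changing the law of $X$. So every weak solution has the state law of a closed-loop one, and $v^o\le v^c$. These laws form a compact set \cite{EKNJ}. Thus, if bounded Lipschitz functions $g_k$ decrease to $g$, their value functions decrease to $v^c$. They are continuous viscosity solutions, so stability and comparison give the second claim. For the last one take $g_k=(1-k\dist(\cdot,D))^+$, whose value is continuous in $D$.

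(ii) After a time shift, the open-loop controls form a closed subset of a separable $L^2$ space over the Wiener space. The law of $X_T$ is continuous in $(t,x,\alpha)$. Hence the expected payoff is Borel in $(t,x,\alpha)$, and in $(D,\alpha)$, and the sets $\{v^o>c\}$ are projections of Borel sets.
\end{proof}

\section{A Universal Counterexample}\label{sect-example}

We begin with the form of Tsirelson's argument that we need. Let $B$ be a Brownian motion on $[t_*,1]$, where $t_*\le0$, and put
$$\cH_\delta:=\cF^B_0\vee\sigma(B_t-B_\delta:\ \delta\le t\le1),\qquad 0<\delta<1.$$

\begin{lemma}\label{lem-Ts}
Let $U_k$ be complex $\cF^B_1$-measurable random variables with $|U_k|\le1$. Assume that $\E[U_k|\cH_\delta]\to0$ a.s.\ for every $\delta$. Then the event that $U_k$ converges to a nonzero limit is null.
\end{lemma}

\begin{proof}
As $\delta\downarrow0$, the $\sigma$-algebras $\cH_\delta$ increase and generate $\cF^B_1$. Hence $U_k\to0$ weakly in $L^2(\cF^B_1)$. Let $U$ be the pointwise limit where it exists, and $0$ elsewhere. By dominated convergence, $\E|U|^2=\lim_k\E[\bar UU_k]=0$.
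\end{proof}

The main part of the system consists of one real variable and three planar oscillators,
$$y=(\eta,\zeta^1,\zeta^2,\zeta^3)\in\R\times\C^3=\R^7.$$
With $\mathbb U$ the unit circle, the actions are
$$a=(\theta,u^1,u^2,u^3,\beta,\gamma)\in A_0:=[0,1]\times\mathbb U^3\times[-1,1]^2.$$
Define a velocity $P$ and a penalty $f\ge0$ by
\begin{equation}\label{Pf}
\begin{aligned}
P(t,w,a)&:=\big(\theta,\ (2t+i)u^1,\ (2t+i\theta)u^2,\ (2t+i(w+\beta))u^3\big),\\
f(t,y,a)&:=(\eta-t\theta)^2+\sum_{j=1}^3|\zeta^j-t^2u^j|^2+\big(\beta\,|1+u^1+u^2|^2-t^2\gamma\big)^2.
\end{aligned}
\end{equation}

\begin{example}\label{eg}
It is convenient to let time run over $[-3,1]$. Fix smooth functions $\chi_1,\chi_2,\chi_3\ge0$ of time. The first two have integral one and are supported in $(-2,-1)$ and $(-1,0)$, respectively, while $\{\chi_3>0\}=(0,1]$. Fix also smooth $4\Z^7$-periodic maps $\Pi:\R^7\to\R^7$ and $h:\R^7\to[0,1]$ with
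$$\Pi(y)=y\ \mbox{ on }[-1,1]^7,\qquad\{h=0\}=[-1,1]^7+4\Z^7.$$
The state is $X=(\xi,W,S,Y,Z)\in\R^3\times\R^7\times\C=\R^{12}$, and $B$ is scalar. With additional actions $a'\in[0,4]^7$ and $a''\in[0,1]+i[0,1]$, the dynamics are
\begin{equation}\label{system}
\begin{gathered}
d\xi=0,\qquad dW=dB,\qquad \dot S=\chi_2(t)W,\qquad \dot Y=\chi_1(t)a'+P(t,W,a),\\
\dot Z=\chi_1(t)a''+\chi_3(t)\,e^{iS}\big[f(t,\Pi(Y),a)+h(Y)\big].
\end{gathered}
\end{equation}
The drift is a polynomial in $(a,a',a'')$. List the monomials that occur as one vector, let $A$ be the convex hull of its range, and regard the drift as an affine function on $A$. In other words, a point of $A$ is represented by a {\it mixed action}, that is, a finitely supported probability measure on the actions, and the right sides of \eqref{system} are averaged against it.

Finally, shift time so that it runs over $[0,4]$. The resulting system satisfies the assumptions of \S\ref{sect-form}. Its drift is smooth and has bounded $x$-derivatives of all positive orders. The coordinate $x_1=\xi$ is constant and does not enter the dynamics.
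\end{example}

\begin{theorem}\label{thm-main}
Consider the system of Example \ref{eg}, with $T=4$.

{\rm(i)} Let $\psi,\varphi:\R\to[0,1]$, where $\psi$ is upper semianalytic, $\varphi$ is upper semicontinuous, and $\psi\le\varphi$. Then \eqref{universal} holds for some upper semicontinuous $g:\R^{12}\to[0,1]$.

{\rm(ii)} For every analytic $E\subset\R$ there is a closed set $D$ such that $v^o_D(t,x)=1_E(x_1)$ and $v^c_D(t,x)=1$ on $[0,1]\times\R^{12}$. Both values are attained.

{\rm(iii)} For every analytic $E\subset\R$ there is $g\in C^\infty_b(\R^{12})$ such that an optimal open-loop control from $(t,x)\in[0,1]\times\R^{12}$ exists if and only if $x_1\in E$.
\end{theorem}

The idea is as follows. To collect any payoff, the controller must keep $f$ equal to zero. This forces $\zeta^3$ to rotate as in Tsirelson's equation, up to a correction $\beta$ of its angular speed. The other two oscillators limit the size of $\beta$, in a way that depends on the arithmetic of a frequency $\theta$ chosen by the controller. The random factor $e^{iS}$ prevents her from compensating for a positive penalty in advance.

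For the rest of this section we use the time interval $[-3,1]$. For $\theta\in[0,1]$ and $t\in(0,1]$, write $\tau=1/t-1$ and set
\begin{equation}\label{G}
\kappa_\theta(t):=1\wedge\frac{t^2}{|1+e^{i\tau}+e^{i\theta\tau}|^2},\qquad
G:=\Big\{\theta\in[0,1]:\ \int_0^1\kappa_\theta(t)\,\frac{dt}{t^2}=\infty\Big\},
\end{equation}
with $\kappa_\theta(t)=1$ where the denominator vanishes.

\begin{lemma}\label{lem-G}
The set $G$ is a dense $G_\delta$ subset of $[0,1]$ with dense complement. Consequently it is homeomorphic to $\N^\N$.
\end{lemma}

\begin{proof}
By Fatou's lemma the integral in \eqref{G} is lower semicontinuous in $\theta$, so $G$ is a $G_\delta$. Put $Q(\tau):=1+e^{i\tau}+e^{i\theta\tau}$. It vanishes exactly when $e^{i\tau}$ and $e^{i\theta\tau}$ are the two primitive cube roots of unity.

Let $\theta=j/3^k$ with $k\ge1$ and $3\nmid j$. If $Q(\tau)=0$, then $z=e^{i\tau/3^k}$ satisfies $z^{3\cdot3^k}=z^{3j}=1$. Hence $z^3=1$ and $e^{i\tau}=1$, a contradiction. Since $Q$ is periodic, $|Q|$ is bounded away from zero, and $\theta\notin G$.

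Let $\theta=j/4^k$ with $j\equiv2\pmod3$. Then $Q$ vanishes at $\tau_l=2\pi4^k(l+\frac13)$, $l\ge0$. Since $|Q'|\le2$, we have $|Q(\tau)|\le(1+\tau)^{-1}=t$ whenever $|\tau-\tau_l|\le\frac1{2(2+\tau_l)}$, and there $\kappa_\theta=1$. As $dt/t^2=-d\tau$, the integral in \eqref{G} is at least $\sum_l(2+\tau_l)^{-1}=\infty$. So $\theta\in G$.

Both families of rationals are dense. Thus $G$ is a nonempty zero-dimensional Polish space whose compact subsets have empty interior, and the Alexandrov--Urysohn theorem \cite[Theorem 7.7]{Ke} applies.
\end{proof}

Now let $W=w+B$, with $B$ as in Lemma \ref{lem-Ts}. Call an absolutely continuous path $y:[0,1]\to\R^7$ {\it feasible} if $\zeta^1_1=\zeta^2_1=1$ and, for a.e.\ $t$, there is a mixed action under which $P(t,W_t,\cdot)$ has mean $\dot y_t$ and $f(t,y_t,\cdot)$ has mean zero.

\begin{lemma}\label{lem-key}
{\rm(i)} If $Y$ is a continuous $\FF^B$-adapted process, then almost surely either $Y$ is not feasible or $\eta_1\in G$.

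{\rm(ii)} For each $\theta\in G$ there is an $A_0$-valued $\FF^B$-progressively measurable $\alpha$ such that $Y_t=\int_0^tP(s,W_s,\alpha_s)ds$ satisfies
\begin{equation}\label{success}
f(t,Y_t,\alpha_t)=0\ \mbox{ for }0<t<1,\qquad\eta_1=\theta,\qquad\zeta^1_1=\zeta^2_1=1.
\end{equation}

{\rm(iii)} For each $\theta\in[0,1]$, \eqref{success} can be achieved in a larger filtration in which $B$ is still a Brownian motion, with $\alpha_t$ a Borel function of $(t,Y_t)$.
\end{lemma}

\begin{proof}
(i) Consider a feasible path. For a.e.\ $t$, every action charged by the mixed action is a zero of $f$. It therefore has $\theta=\eta_t/t$ and $u^j=\zeta^j_t/t^2$, and its component $\beta$ satisfies $|\beta|\le1$ and $|\beta|\,|1+u^1+u^2|^2\le t^2$. Hence $\dot\eta=\eta/t$, so $\theta=\eta_1$ does not depend on time. The functions $u^j_t:=\zeta^j_t/t^2$ have modulus one and satisfy
\begin{equation}\label{rotation}
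t^2\dot u^1=iu^1,\qquad t^2\dot u^2=i\theta u^2,\qquad t^2\dot u^3=i(W_t+\beta_t)u^3.
\end{equation}
Here $\beta_t$ is the mean of $\beta$, which is measurable in $t$ by the last equation. The terminal conditions give $u^1=e^{-i\tau}$ and $u^2=e^{-i\theta\tau}$, and so $|\beta_t|\le\kappa_\theta(t)$.

On the whole probability space define, with $0/0:=0$,
$$U_s:=\frac{\zeta^3_s}{|\zeta^3_s|}\exp\Big(i\int_s^1W_r\,\frac{dr}{r^2}\Big),\qquad0<s<1.$$
On a feasible path, \eqref{rotation} gives $U_s=u^3_1\exp(-i\int_s^1\beta_rr^{-2}dr)$. If $\eta_1\notin G$, this converges to a point of $\mathbb U$ as $s\downarrow0$. On the other hand,
$$\int_s^1W_r\,\frac{dr}{r^2}=\Big(\frac1s-1\Big)W_s+\int_s^1\Big(\frac1r-1\Big)dB_r.$$
For $s<\delta$, the part of the last integral over $[s,\delta]$ is independent of $\cF^B_s\vee\cH_\delta$. All the other factors of $U_s$ are measurable with respect to this $\sigma$-algebra. Therefore
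$$\big|\E[U_s|\cH_\delta]\big|\le\exp\Big(-\frac12\int_s^\delta\Big(\frac1r-1\Big)^2dr\Big)\longrightarrow0\qquad\mbox{as }s\downarrow0.$$
Lemma \ref{lem-Ts}, applied along $s=1/k$, proves (i).

For (ii) and (iii), keep $\theta$ constant and take $u^1=e^{-i\tau}$, $u^2=e^{-i\theta\tau}$. It suffices to find adapted processes $u^3\in\mathbb U$ and $\beta$, with $|\beta|\le\kappa_\theta$, that solve the last equation of \eqref{rotation} on $(0,1]$. Indeed, we then put $\gamma=\beta|1+u^1+u^2|^2/t^2\in[-1,1]$. The path $(t\theta,t^2u^1,t^2u^2,t^2u^3)$ tends to zero with $t$ and has derivative $P$, so it is $Y$, and \eqref{success} holds.

(ii) Since $\theta\in G$, there are times $1=s_0>s_1>\cdots\downarrow0$ such that $\int_{s_{k+1}}^{s_k}\kappa_\theta(t)t^{-2}dt=2\pi$. Put $I_k:=\int_{s_{k+1}}^{s_k}W_tt^{-2}dt$, and let $\{\cdot\}$ denote the fractional part. On $[s_{k+1},s_k)$ set
$$\beta_t:=-\Big\{\frac{I_{k+1}}{2\pi}\Big\}\kappa_\theta(t),\qquad
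u^3_t:=\exp\Big(iI_{k+1}+i\int_{s_{k+1}}^t(W_r+\beta_r)\frac{dr}{r^2}\Big).$$
These processes are $\FF^B$-adapted. The correction $\beta$ cancels $I_{k+1}$ modulo $2\pi$, so $u^3_t\to e^{iI_k}$ as $t\uparrow s_k$. Thus the pieces join continuously.

(iii) Let $V$ be uniform on $\mathbb U$ and independent of $B$. Put $\beta=0$ and $u^3_t:=V\exp(-i\int_t^1W_rr^{-2}dr)$. For each $t>0$, $u^3_t$ is independent of the whole of $B$, and together with $\cF^B_t$ it determines the earlier values of $u^3$. Hence $B$ is a Brownian motion in the filtration equal to $\cF^B_t$ for $t\le0$ and to $\cF^B_t\vee\sigma(u^3_t)$ for $t>0$. The only random component of the control is $u^3_t=\zeta^3_t/t^2$.
\end{proof}

The payoff will be built from the function $r$ of the next lemma. Its proof is a version of Hurewicz's argument.

\begin{lemma}\label{lem-code}
For $\psi,\varphi$ as in Theorem \ref{thm-main}, there is an upper semicontinuous $r:\R\times[0,1]\to[0,1]$ with
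$$\sup_{\theta\in G}r(\xi,\theta)=\psi(\xi),\qquad\max_{\theta\in[0,1]}r(\xi,\theta)=\varphi(\xi),\qquad\xi\in\R.$$
If $\psi=1_E$ and $\varphi=1$, one can take $r$ to be the indicator of a closed set.
\end{lemma}

\begin{proof}
The set $\{(\xi,c):0\le c<\psi(\xi)\}$ is analytic. By Lemma \ref{lem-G} it is the projection of a relatively closed set $K\subset\R\times[0,1]\times G$. Its closure $\overline K$ in $\R\times[0,1]^2$ has no new points with $\theta\in G$. The function
$$r_0(\xi,\theta):=\max\big(\{0\}\cup\{c:(\xi,c,\theta)\in\overline K\}\big)$$
is upper semicontinuous, and its supremum over $\theta\in G$ is $\psi(\xi)$. Since $\varphi$ is upper semicontinuous, $r_0(\xi,\theta)\le\varphi(\xi)$. Fix $\theta_0\notin G$ and put $r:=r_0\vee(\varphi(\xi)1_{\{\theta=\theta_0\}})$.

In the special case, take a relatively closed $K\subset\R\times G$ that projects onto $E$, and let $r$ be the indicator of $\overline K\cup(\R\times\{\theta_0\})$.
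\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Define $g:=r(\xi,\eta)$ at the states for which
$$z\in\Z+i\Z,\qquad y\in(\eta,1,1,\zeta)+4\Z^7\ \mbox{ for some }\eta\in[0,1],\ \zeta\in\mathbb U,$$
and $g:=0$ elsewhere. These states form a closed set on which $\eta$ is a continuous function of $y$. So $g$ is upper semicontinuous. Fix an initial time $t_*\in[-3,-2]$ and an initial state, with first coordinate $\xi$.

{\it Lower bounds.} The uniform mixture of the actions $(0,1,1,1,0,0)$ and $(0,-1,-1,-1,0,0)$ gives $P$ mean zero. Use it on $[t_*,0]$, together with constants $a',a''$ that bring $Y$ into $4\Z^7$ and $Z$ into $\Z+i\Z$. On $(0,1]$ use a control from Lemma \ref{lem-key}. By \eqref{success}, $Y-Y_0$ stays in $[-1,1]^7$ and $Z$ does not move. Hence $g(X_1)=r(\xi,\theta)$ a.s. This is achieved by a closed-loop control for every $\theta$, and by an open-loop control for every $\theta\in G$. Thus $v^c\ge\varphi(\xi)$ and $v^o\ge\psi(\xi)$.

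{\it Upper bounds.} Clearly $v^c\le\varphi(\xi)$. Take any open-loop control. By \eqref{system},
$$Z_1=Z_{-1}+e^{iS_0}J,$$
where $J\ge0$ is the integral over $[0,1]$ of $\chi_3$ times the mean of $f(t,\Pi(Y_t),\cdot)+h(Y_t)$. Suppose that $g(X_1)>0$ and $J>0$. Then $e^{iS_0}$ is the direction of one of the countably many nonzero vectors in $\Z+i\Z-Z_{-1}$. Given $\cF^B_{-1}$, these vectors are fixed and $S_0$ is a nondegenerate Gaussian variable. So this event is null.

Consequently, $J=0$ a.s.\ on $\{g(X_1)>0\}$. On this event the continuous path $Y|_{[0,1]}$ stays in one translate of $[-1,1]^7$, and $\Pi(Y)$ is feasible. By Lemma \ref{lem-key}(i), the first coordinate of $\Pi(Y_1)$ then lies in $G$ a.s. Hence $g(X_1)\le\psi(\xi)$ a.s. This proves (i), and the special case of Lemma \ref{lem-code} gives (ii).

For (iii), take $D$ from (ii) and $g\in C^\infty_b$ with $0\le g\le1$ and $\{g=1\}=D$. Since $g$ is continuous, $v^o=v^c$, and $v^c=1$ on the strip by (ii). An open-loop control is therefore optimal exactly when it reaches $D$ almost surely. By (ii), such a control exists if and only if $x_1\in E$.
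\end{proof}

The cutoff functions were used only to spread the formula over a whole strip. The loss of Borel measurability already occurs for polynomial coefficients.

\begin{proposition}
On $[0,1]\times\R^{10}$ consider the polynomial system
$$d\xi=0,\qquad dW=dB,\qquad\dot Y=P(t,W,a),\qquad\dot Z=f(t,Y,a),$$
with $Z$ real and with mixed actions as in Example \ref{eg}. For every analytic $E\subset\R$ there is a closed $D$ such that, at time $0$ and the state $(\xi,0,\dots,0)$, we have $v^o_D=1_E(\xi)$ and $v^c_D=1$.
\end{proposition}

\begin{proof}
The drift is not globally Lipschitz, but the equations are solved by successive integration. With the indicator $r$ of Lemma \ref{lem-code}, let
$$D:=\{z=0,\ \zeta^1=\zeta^2=1,\ \eta\in[0,1],\ r(\xi,\eta)=1\}.$$
Since $Z_0=0$ and $f\ge0$, the path $Y$ is feasible whenever $X_1\in D$. The claim follows from Lemma \ref{lem-key}.
\end{proof}

\section{Consequences for the HJB Equation}\label{sect-HJB}

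To answer \eqref{question} we must say what a notion of solution is. Uniqueness theorems for discontinuous solutions usually identify a function only almost everywhere, or through a semicontinuous envelope. For a Lebesgue measurable $v:[0,T]\times\R^n\to[0,1]$, let $[v]$ denote any one of the following: its class in $L^1_{\rm loc}$, its upper semicontinuous envelope, or its lower semicontinuous envelope. Semicontinuous functions are topologized through their closed hypographs or epigraphs. In each case $[v]$ lies in a Polish space $\mathcal U$. A notion of solution for closed targets is then a set $\mathcal S\subset\cD\times\mathcal U$, where $(D,u)\in\mathcal S$ means that $u$ solves the problem with payoff $1_D$.

\begin{theorem}\label{thm-HJB}
For the system of Example \ref{eg} the following hold.

{\rm(i)} The set $\{D\in\cD:\ v^o_D(0,0)=v^c_D(0,0)\}$ is complete analytic.

{\rm(ii)} There is no Borel, or even analytic, set $\mathcal S\subset\cD\times\mathcal U$ such that
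$$\{u:(D,u)\in\mathcal S\}=\{[v^o_D]\}\qquad\mbox{for all }D\in\cD.$$

{\rm(iii)} There are no Polish space $\mathcal C$ and Borel function $\Theta:\cD\times\mathcal C\to[-\infty,\infty]$ such that
$$v^o_D(0,0)=\inf_{c\in\mathcal C}\Theta(D,c)\qquad\mbox{for all }D\in\cD.$$
\end{theorem}

\begin{proof}
Let $E\subset\R$ be analytic and take $D$ from Theorem \ref{thm-main}(ii). For $\xi\in\R$ put
$$D(\xi):=\R\times\{x'\in\R^{11}:(\xi,x')\in D\}.$$
For compact $L$ the set $\{\xi:D(\xi)\cap L\ne\emptyset\}$ is closed, so $\xi\mapsto D(\xi)$ is Borel. Since the first coordinate does not enter the dynamics,
\begin{equation}\label{constant}
v^o_{D(\xi)}\equiv1_E(\xi),\qquad v^c_{D(\xi)}\equiv1\qquad\mbox{on }[0,1]\times\R^{12}.
\end{equation}
Thus $E$ is a Borel preimage of the set in (i). That set is analytic by Proposition \ref{prop-standard}, being the intersection over rational $c$ of $\{v^c_D(0,0)\le c\}\cup\{v^o_D(0,0)>c\}$.

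Now choose $E$ whose complement is not analytic. Let $\mathcal U_0\subset\mathcal U$ be the Borel set defined by $\int_{[0,1]^{13}}u=0$ in the case of $L^1_{\rm loc}$, and by $u(\frac12,0)=0$ in the other two cases. If $\mathcal S$ or $\Theta$ existed, then by \eqref{constant} the set $\R\setminus E$ would be equal to
$$\{\xi:\ (D(\xi),u)\in\mathcal S\mbox{ for some }u\in\mathcal U_0\}\quad\mbox{or}\quad\{\xi:\ \Theta(D(\xi),c)<\tfrac12\mbox{ for some }c\},$$
respectively. Both sets are analytic, a contradiction.
\end{proof}

\begin{remark}
(i) By the stability theorem for half-relaxed limits, the viscosity sub- and supersolution inequalities are closed conditions on upper and lower semicontinuous functions, respectively. Part (ii) allows one to add countably many Borel conditions, local or not. It also allows one to require the existence of auxiliary objects, such as an approximating sequence.

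(ii) Part (iii) excludes any complete verification theorem with Borel hypotheses. It applies to infima over Borel classes of supersolutions, and to dual problems that minimize a Borel functional over penalties; see Bank--de Feo \cite{BdF} for duality methods in stochastic control. It also shows that $D\mapsto v^o_D(0,0)$ is not Borel. So no approximation scheme that depends on $D$ in a Borel way converges to $v^o_D(0,0)$ for all $D$, even with iterated limits.

(iii) The theorem does not exclude a formula for $v^o$ as a {\it supremum} over a Borel family, since its definition is such a formula. The supremum of all bounded viscosity subsolutions, however, is $v^c$.
\end{remark}

\section{Strong Solutions of SDEs}\label{sect-SDE}

We now remove the control and consider
\begin{equation}\label{SDE0}
X_t=\int_0^tb(s,X_s)\,ds+\sigma B_t,\qquad t\in[0,1].
\end{equation}
A {\it strong solution} is a continuous $\FF^B$-adapted process for which, almost surely, the integral converges absolutely and \eqref{SDE0} holds. We treat two Polish spaces of drifts.

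\smallskip
$\bullet$ For $p,q\in[1,\infty)$, $\cB_{p,q}$ consists of the continuous $b:(0,1]\times\R^n\to\R^n$ that belong to $L^q(0,1;L^p(\R^n))$. Convergence means convergence both in this norm and locally uniformly.

$\bullet$ Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, and zero exactly at $0$. Then $\cB_\omega$ consists of the continuous $b:[0,1]\times\R^n\to\R^n$ with $|b|\le1$ and $|b(t,x)-b(t,x')|\le\omega(|x-x'|)$, under locally uniform convergence.

\begin{theorem}\label{thm-SDE}
{\rm(I)} Let $n\ge2$ and $\sigma=I_n$. If $n/p+2/q<1$, then \eqref{SDE0} has a strong solution for every $b\in\cB_{p,q}$. If $n/p+2/q>1$, the set of $b\in\cB_{p,q}$ for which it has one is complete analytic.

{\rm(II)} Let $n\ge3$, let $B$ be scalar, and let $\sigma=(0,\dots,0,1)^\top$. If $\int_0^1dr/\omega(r)=\infty$, then \eqref{SDE0} has a strong solution for every $b\in\cB_\omega$. If $\int_0^1dr/\omega(r)<\infty$, the set of $b\in\cB_\omega$ for which it has one is complete analytic.
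\end{theorem}

\begin{proof}
The first assertion of (I) is contained in \cite{KR}. The first assertion of (II) follows from the theorems of Peano and Osgood, applied path by path to $X-\sigma B$.

Continuous $\FF^B$-adapted processes form a Polish space under uniform convergence in probability. The probability that \eqref{SDE0} holds is a Borel function of $b$ and the law of $(X,B)$. Hence the sets in question are analytic.

Call a sequence in $\{0,1\}^\N$ {\it recurrent} if it has infinitely many ones. The nonempty compact sets $F\subset\{0,1\}^\N$ that contain a recurrent sequence form a complete analytic set \cite[\S27]{Ke}. It therefore suffices to construct a continuous map $F\mapsto b_F$ such that
\begin{equation}\label{reduction}
\mbox{\eqref{SDE0} with drift $b_F$ has a strong solution}\iff F\mbox{ contains a recurrent sequence}.
\end{equation}
We handle the two cases together. Let $m:=n$ in Case (I) and $m:=n-1$ in Case (II), so that $m\ge2$. Write $\bar x$ for the first $m$ coordinates of $x$, and ${\bf e}_1$ for the first basis vector.

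\medskip
{\it Step 1. A discrete equation.} A {\it symbol} of level $k\ge0$ is a pair $s=(c_1\cdots c_k,\epsilon)\in\{0,1\}^k\times\{\pm1\}$. It is {\it active} if its word is an initial segment of an element of $F$. For $k\ge1$ and $e=\pm1$, define
$$\Phi_k(s,e):=\begin{cases}(c_1\cdots c_{k-1},\,e\epsilon),&c_k=0,\\(c_1\cdots c_{k-1},\,1),&c_k=1.\end{cases}$$
This map preserves activity. The SDE will apply $\dots,\Phi_2,\Phi_1$ in this order, with independent random signs. A digit one resets the sign $\epsilon$.

\medskip
{\it Step 2. Realizing $\Phi_k$ by a flow.} Put $h_k:=2^{-k-3}$ and $\delta_k:=2^{-k}h_k$. Choose $\rho_k\in(0,h_k/4)$ so small that, for a standard normal variable $N$,
\begin{equation}\label{smallball}
\sup_{a\in\R}\PP\big(\dist(a+\delta_kN,h_k\Z)\le2\rho_k\big)\le2^{-k}.
\end{equation}
Give the $2^{k+1}$ symbols of level $k$ distinct {\it sites} $jh_k{\bf e}_1$, with $j$ odd and $0<jh_k<\frac12$. The {\it boxes} of level $k$ are the disjoint sets
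$$[jh_k+\rho_k,\,(j+1)h_k-\rho_k]\times[-4,4]^{m-1}\subset[-4,4]^m,\qquad j\in\Z.$$
Assign to each box an active symbol of level $k-1$, as follows. The boxes immediately to the right and to the left of the site of an active symbol $s$ receive $\Phi_k(s,1)$ and $\Phi_k(s,-1)$, respectively. All other boxes receive the first active symbol in some fixed order.

There are a smooth vector field $V_k$, compactly supported in $(0,1)\times(-5,5)^m$, and a number $\varepsilon_k>0$ with the following property.

\smallskip\noindent
$(*)$ {\it For every continuous path $\mathrm w$ with $\mathrm w_0=0$ and $\sup|\mathrm w|\le\varepsilon_k$, the time one map of $dy=V_k(r,y)dr+d\mathrm w_r$ is $\frac12$-Lipschitz on each box, and sends it to within $\rho_{k-1}/2$ of the site assigned to it.}

\smallskip\noindent
Indeed, since $m\ge2$, a compactly supported smooth isotopy of $(-5,5)^m$ moves the centers of the boxes to distinct points within $\rho_{k-1}/8$ of their assigned sites. Precede it by a flow that contracts each box linearly to a sufficiently small copy about its center, using vector fields with disjoint supports. For $\mathrm w=0$ this gives $(*)$ with the constants $\frac14$ and $\rho_{k-1}/4$. The time one map and its derivative depend continuously on $\mathrm w$, uniformly on compact sets, and the boxes are convex. This gives $\varepsilon_k$.

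We let $V_k$ depend on $F$ only through the active symbols of level $k$. There are finitely many possibilities for each $k$. So $\varepsilon_k$, and a common bound $L_k\ge1$ for $|V_k|$ and its Lipschitz constant, can be taken independent of $F$.

\medskip
{\it Step 3. The drift.} Fix a smooth vector field $R$ on $\R^m$, supported in $\{|y|<2\}$, with $R(y)=y$ for $|y|\le1$. Let $C_0\ge1$ bound $|R|$ and its Lipschitz constant. In Case (I), the assumption $n/p+2/q>1$ allows us to choose $\mu>2$ with
$$\nu:=1+\frac np-\mu\Big(1-\frac1q\Big)>0,$$
and we put $\lambda(r):=r^{1-\mu}$. In Case (II) put $\lambda:=\omega/(2C_0)$. In both cases $\Lambda(\ell):=\int_0^\ell dr/\lambda(r)$ is finite, and $\Lambda(\ell)$ and $\ell/\lambda(\ell)$ tend to zero with $\ell$.

Let $\ell_0>\ell_1>\cdots>0$ be scales, to be chosen below. Stage $k\ge1$ occupies a time interval $[t_k,t_{k-1}]$, where $t_k$ is the total length of the stages $j>k$. It consists of the following three consecutive parts.

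\smallskip
{\it Kick.} In Case (I) this part has length $(\delta_k\ell_k)^2$ and $b_F=0$. We let $N_k$ be the increment of $B$ over it, divided by $\delta_k\ell_k$. In Case (II) it has length $2^{-k-2}$, and
$$b_F(t,x):=-\delta_k\ell_k\,\phi_k'(t)\,\iota(x_n)\,{\bf e}_1,\qquad N_k:={\bf e}_1\int\phi_k\,dB.$$
Here $\iota\in C_b^\infty(\R)$ is the identity on $[-1,1]$. The function $\phi_k$ is smooth, is supported inside this part, and has $\int\phi_k^2dt=1$; its shape is fixed before the scales. In both cases $N_k$ is determined by the increments of $B$ during the kick, and its first coordinate $N_k^1$ is standard normal. Put $e_k:=\operatorname{sgn}N_k^1$.

\smallskip
{\it Gate.} This part has length $\tau_k:=L_k\ell_k/\lambda(\ell_k)$. If it starts at time $t'$, then
$$b_F(t,x):=\frac{\ell_k}{\tau_k}V_k\Big(\frac{t-t'}{\tau_k},\frac{\bar x}{\ell_k}\Big).$$

{\it Expansion.} Let $\ell(t)$ increase smoothly from $\ell_k$ to $\ell_{k-1}$, and be constant near the ends of this part. We require $\dot\ell\le\lambda(\ell)$ everywhere, and $\dot\ell\ge\lambda(\ell)/2$ outside a set of times of measure at most $\ell_k^3$. The length is then at most $2\Lambda(\ell_{k-1})+\ell_k^3$. Put
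$$b_F(t,x):=\dot\ell(t)\,R\big(\bar x/\ell(t)\big).$$

Set $b_F=0$ at $t=0$ and for $t\ge t_0$. In Case (II) the last component of $b_F$ is zero, so $X^n=B$. In both cases \eqref{SDE0} takes the form
\begin{equation}\label{reduced}
d\bar X_t=b^0(t,\bar X_t)\,dt+dM_t.
\end{equation}
Here $b^0$ consists of the gates and expansions, and is Lipschitz in space on each $[t_k,1]$. The process $M$ is $B$ in Case (I), and the time integral of the kicks, evaluated at $x_n=B_t$, in Case (II). It depends neither on $F$ nor on the solution.

We choose $\ell_0,\ell_1,\dots$ successively and independently of $F$, each sufficiently small given the previous ones. First, we arrange that
\begin{equation}\label{scales}
5\sqrt m\,\ell_k\le\ell_{k-1},\qquad t_0\le1,\qquad\sum_kL_k\ell_k<\infty.
\end{equation}

In Case (I), the $L^q(L^p)$ norm of the $k$th gate is at most $C_k\ell_k^\nu$, with $C_k$ independent of the scales. The $q$th power of the norm of the $k$th expansion is at most
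$$C\int\dot\ell^{\,q}\ell^{nq/p}dt\le C\int_0^{\ell_{k-1}}\lambda(r)^{q-1}r^{nq/p}dr=C'\ell_{k-1}^{q\nu}.$$
So we can make the norm of stage $k$ at most $2^{-k}$. Over the $k$th expansion,
$$\int\frac{dt}{\ell(t)^2}\le2\int_0^{\ell_{k-1}}r^{\mu-3}dr+\ell_k.$$
Also $\tau_k=L_k\ell_k^\mu$, and $t_k$ is at most $2\ell_k^\mu/\mu$ plus terms that involve only the scales $\ell_j$, $j>k$. Since $\mu>2$, we can therefore arrange that
\begin{equation}\label{variances}
t_k\le4^{-k}\ell_k^2,\qquad\tau_k\le4^{-k}\varepsilon_k^2\ell_k^2,\qquad\int\frac{dt}{\ell(t)^2}\le4^{-k}\rho_{k-1}^2.
\end{equation}

In Case (II), a gate or an expansion at scale $\ell$ is bounded by $C_0\lambda(\ell)$ and has Lipschitz constant at most $C_0\lambda(\ell)/\ell$. By concavity of $\omega$,
$$|b_F(t,x)-b_F(t,x')|\le\omega(\ell)\Big(1\wedge\frac{|x-x'|}\ell\Big)\le\omega(|x-x'|).$$
The kicks have the same modulus when $\ell_k$ is small. We also arrange that $|b_F|\le2^{-k}$ during stage $k$, and that the total variation of $M$ on $[0,t_k]$ is at most $\ell_k$.

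Thus $b_F$ belongs to the required space. If $F$ and $F'$ have the same words of length $k$, then $b_F=b_{F'}$ on $[t_k,1]$. With the above bounds on the stages, this shows that $F\mapsto b_F$ is continuous.

\medskip
{\it Step 4. Solutions follow the discrete equation.} Call $k$ {\it good} if:

\smallskip
(a) the oscillation of $M$ on $[0,t_k]$ is at most $\ell_k$;

(b) the increment of $M$ over the $k$th kick is $\delta_k\ell_kN_k$, and $2\rho_k<\delta_k|N_k^1|\le\delta_k|N_k|\le h_k/2$;

(c) the oscillation of $M$ over the $k$th gate is at most $\varepsilon_k\ell_k$;

(d) $|\int\ell(t)^{-1}dM_t|\le\rho_{k-1}/2$ over every initial part of the $k$th expansion.

\smallskip\noindent
Almost surely, all large $k$ are good. The inequalities in (b) follow from \eqref{smallball}, Gaussian tails, and the Borel--Cantelli lemma. In Case (I), (a), (c) and (d) fail with probability $O(4^{-k})$, by \eqref{variances} and Doob's inequality. In Case (II) they always hold, and the identity in (b) follows by integration by parts once $|B|\le1$ on $[0,t_{k-1}]$.

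For a solution of \eqref{reduced} put $Y_k:=\bar X_{t_k}/\ell_k$. Say that $Y_k$ {\it shows} a symbol of level $k$ if it lies within $\rho_k$ of its site. Let $k$ be good. The kick takes $Y_k$ to $Y_k+\delta_kN_k$. Suppose that this point lies in a box. By (c), the gate then acts as in $(*)$. During the expansion we have $d(\bar X/\ell)=dM/\ell$ as long as $|\bar X|\le\ell$, and by (d) this holds throughout. Hence $Y_{k-1}$ shows the symbol assigned to the box. Since the kick and the expansion act as translations, the distance between two solutions that enter the same box is at least halved from level $k$ to level $k-1$.

If $Y_k$ shows an active symbol $s$, then by (b) the point $Y_k+\delta_kN_k$ lies in the box adjacent to its site on the side $e_k$. So, for good $k$,
\begin{equation}\label{follow}
Y_k\mbox{ shows an active symbol }s\quad\Longrightarrow\quad Y_{k-1}\mbox{ shows }\Phi_k(s,e_k).
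\end{equation}

\medskip
{\it Step 5. Suppose that $F$ contains no recurrent sequence.} Assume that $X$ is a strong solution. On $[0,t_k]$ the field $b^0$ vanishes for $|\bar x|\ge2\ell_k$. Considering the last time before $t_k$ at which $|\bar X|\le2\ell_k$, we obtain $|Y_k|\le3$ from (a). Moreover, $N_k$ is independent of $Y_k$. By \eqref{smallball} and the Borel--Cantelli lemma, almost surely $Y_k+\delta_kN_k$ lies in a box for all large $k$.

By Step 4, almost surely $Y_k$ shows an active symbol for all large $k$, and these symbols obey \eqref{follow}. Their words are nested and define an element of the closed set $F$. Its digits are eventually zero. Let $\epsilon_k$ be the sign shown by $Y_k$, with $\epsilon_k:=1$ if no symbol is shown. Then $\epsilon_{k-1}=e_k\epsilon_k$ for large $k$, so
$$U_k:=\epsilon_ke_ke_{k-1}\cdots e_1$$
converges almost surely to $\pm1$. However, $\epsilon_k$ is $\cF^B_{t_k}$-measurable, $e_k$ is a symmetric sign determined by the increments of $B$ on $[t_k,t_{k-1}]$, and $e_{k-1},\dots,e_1$ are determined by later increments. Hence $\E[U_k|\cH_\delta]=0$ once $t_{k-1}\le\delta$. This contradicts Lemma \ref{lem-Ts}.

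\medskip
{\it Step 6. Suppose that $c\in F$ is recurrent.} Let $\bar X^{(j)}$ solve \eqref{reduced} on $[t_j,1]$, with $Y^{(j)}_j$ equal to the site of $(c_1\cdots c_j,1)$. This process is $\FF^B$-adapted. Fix a sample path and $K$ such that all $k>K$ are good. Let $l>K$ satisfy $c_l=1$, and let $j,j'\ge l$. By \eqref{follow}, both $Y^{(j)}_{l-1}$ and $Y^{(j')}_{l-1}$ show $(c_1\cdots c_{l-1},1)$. From then until level $K$ the two solutions enter the same boxes. Therefore
$$|Y^{(j)}_k-Y^{(j')}_k|\le2^{k-l+1},\qquad K\le k<l.$$
Since $l$ can be taken arbitrarily large, $\bar X^{(j)}_{t_k}$ converges for every $k\ge K$. Thus $\bar X^{(j)}$ converges almost surely, locally uniformly on $(0,1]$. The limit $\bar X$ is adapted, solves \eqref{reduced}, and satisfies $|\bar X_{t_k}|\le\ell_k$ for $k\ge K$. By \eqref{scales},
\begin{equation}\label{L1}
\int_0^1\sup_y|b^0(t,y)|\,dt\le\sum_{k\ge1}(L_k\ell_k+C_0\ell_{k-1})<\infty.
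\end{equation}
We may therefore let $k\to\infty$ in the integral equation over $[t_k,t]$, which gives a strong solution of \eqref{SDE0}. This proves \eqref{reduction} and the theorem.
\end{proof}

\section{Some further discussions}\label{sect-disc}

Every drift $b_F$ above is smooth for $t>0$ and has a weak solution. Indeed, by \eqref{L1} the solutions of \eqref{reduced} started from zero at the times $t_j$ are tight, and their limit points, taken jointly with $B$, solve the equation. So the complexity in Theorem \ref{thm-SDE} comes from the requirement of adaptedness. It also relies on nonuniqueness in law, as the following standard argument shows.

\begin{proposition}
In the setting of Theorem \ref{thm-SDE}{\rm(II)}, there is a $G_\delta$ set $\mathcal G\subset\cB_\omega$ with the following property: if uniqueness in law holds for \eqref{SDE0}, then a strong solution exists if and only if $b\in\mathcal G$.
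\end{proposition}

\begin{proof}
Let $\Delta(b)$ be the supremum of $\E[\sup_t|X_t-X'_t|]$ over pairs of solutions on a common filtered space with a common Brownian motion. If $b_j\to b$, the laws of such triples $(X,X',B)$ are tight, and their limit points are triples of the same kind for $b$. Since $|X-X'|\le2$, the function $\Delta$ is upper semicontinuous. Hence $\mathcal G:=\{\Delta=0\}$, the set of drifts with pathwise uniqueness, is a $G_\delta$. Weak solutions exist because $b$ is bounded and continuous. So pathwise uniqueness implies strong existence \cite{YW}, and under uniqueness in law the converse holds \cite{Ch}.
\end{proof}

\begin{remark}
In the two cases where Theorem \ref{thm-SDE} gives a complete analytic set, the set of drifts {\it without} a strong solution is not analytic. Proofs of nonexistence usually exhibit an obstruction, such as a symmetry or an extra independent random variable. No family of obstructions that ranges over a Polish space and is checked by a Borel condition can account for all such equations.
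\end{remark}

\begin{remark}
We end with some cases that our arguments do not cover.

(i) The systems of \S\ref{sect-example} are degenerate, and we have not tried to minimize their dimension. What is the smallest dimension in which the open-loop value of a closed target can be non-Borel?

(ii) Theorem \ref{thm-SDE} says nothing about the critical line $n/p+2/q=1$ in (I), or about non-Osgood moduli in dimension $n=2$ in (II).

(iii) Is strong solvability complete analytic for uniformly elliptic equations with bounded measurable diffusion coefficients?
\end{remark}

\end{document}
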